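# A short proof of limiting stationarity for the control of electrowetting on dielectric with pinning

Claude

*Autonomous unpublished manuscript*

The optimal control of one time step of an electrowetting on dielectric (EWOD) model with contact line pinning is revisited. For a smooth droplet, a bounded closed convex set of controls, and an objective whose derivative is bounded on bounded sets, Antil, Hintermüller, Nochetto, Surowiec and Wegner proved that stationary points of the smoothed problems have a subsequence converging weakly to a solution of a limiting stationarity system. A short proof of this theorem, including strong convergence of the velocities, is given. The smoothed pinning force is treated as a second bounded control. The velocities then converge because a linear operator is compact, and no existence or stability theory for variational inequalities is needed.

2020 Mathematics Subject Classification: Primary 49K20, 49J40, 35Q93, 90C33, 76D45.

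Keywords: Electrowetting on dielectric, contact line pinning, MPEC, smoothing, limiting stationarity.

## 1. Introduction

In this paper, we simplify the proof of the main theorem of Antil, Hintermüller, Nochetto, Surowiec and Wegner [1, Theorem 3.8]. The theorem concerns a droplet that is confined between two plates and steered by electrodes. Let $\Omega$ be the region occupied by the droplet, with smooth boundary $\Gamma$ and outer normal $\nu$. One time step of length $\tau$ reads

$$
\begin{aligned}
\sigma\tau^{-1}(u-u^0)+\beta u+\nabla p&=0, & \operatorname{div}u&=0 &&\text{in }\Omega,\\
(p-\kappa-E-P\lambda-D\,u\cdot\nu)\nu&=0, & \lambda&\in\operatorname{Sign}(u\cdot\nu) &&\text{on }\Gamma .
\end{aligned}\tag{1.1}
$$

Here, $u$ and $u^0$ are the new and old velocities, $p$ is the pressure, $E$ is the control, and $\kappa\nu=-\Delta_\Gamma(\mathrm{id}+\tau u)$ is the curvature term. The constants $\sigma,\beta,D,P$ are positive. Pinning enters through the multivalued sign, with $\operatorname{Sign}(0)=[-1,1]$.

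Because of pinning, the control of (1.1) is a mathematical program with equilibrium constraints (MPEC). In [1], the sign is smoothed at a scale $\alpha>0$. The admissible controls form a bounded closed convex set, and the derivative of the objective is bounded on bounded sets. The theorem states that, as $\alpha\downarrow0$, a subsequence of stationary points of the smoothed problems converges weakly to a feasible point that satisfies limiting dual conditions. The velocities converge strongly.

The substantial step is the convergence of the velocities to a solution of (1.1). In [1], five properties of the smoothed $L^1$-norm are first verified (Proposition 5.1), among them a form of epi-convergence. They yield a priori bounds (Lemma 3.7) and permit the use of Barbu's stability theorem for variational inequalities [2, Theorem 2.2].

We avoid this chain. The smoothed sign $\lambda_k$ satisfies $|\lambda_k|\le1$ whatever the velocity is, so we can extract its weak limit *first*. The velocity is an affine function of $(E_k,\lambda_k)$ with compact linear part, and hence converges strongly. The pinning condition can then be read off pointwise. The same formula for the velocity also supplies its a priori bound.

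Regarding related work, we know of no other proof of this particular theorem. Limiting systems for similar problems are derived by De los Reyes [3, 4]. The shortest treatment of the states that we know in this literature compares them with the solution of the nonsmooth problem; see, e.g., Gwinner [7, Theorems 3.10 and 4.2]. It requires the solvability of the variational inequality, a uniform bound on the smoothing error, and an energy estimate for the difference of the two solutions. Our proof needs none of these three steps.

The ingredients themselves are classical. Weak limits of a smoothed sign are used to construct friction multipliers in Glowinski [6, Chapter II], once the states are known to converge. Identifying the weak limit of a smoothed discontinuous nonlinearity through compactness and pointwise convergence is the method of Rauch [9]. Our adjoint estimate is the usual one, as in [1] and [4, Theorem 3.2]. The contribution is the observation that these elementary arguments, in the order above, prove the whole theorem.

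Section 2 fixes the setting. Section 3 contains the proof, followed by the refinements that accompany the theorem in [1]. One of them, [1, Proposition 3.12], needs an additional hypothesis; see Remark 3.7. The Appendix proves the compactness of the normal trace, which is used without proof in [1], and covers the abstract smoothings also introduced there.

## 2. Mathematical framework

### 2.1 The EWOD model in solenoidal form

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and bounded with smooth boundary; the physical case is $n=2$. Let $\mathbb V$ be the completion of $C^\infty(\overline\Omega;\mathbb R^n)$ in the norm

$$\|v\|^2:=\|v\|_{H(\operatorname{div};\Omega)}^2+\tau\|\nabla_\Gamma v\|_{L^2(\Gamma)}^2,$$

and let $V:=\{v\in\mathbb V:\operatorname{div}v=0\}$. Round brackets denote $L^2$ inner products, and $\rightharpoonup$ denotes weak convergence. Define $C:V\to L^2(\Gamma)$, $A:V\to V^*$ and $f\in V^*$ by

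$$
\begin{aligned}
Cv&:=v\cdot\nu,\\
\langle Au,v\rangle&:=(\sigma/\tau+\beta)(u,v)_\Omega+D(Cu,Cv)_\Gamma+\tau(\nabla_\Gamma u,\nabla_\Gamma v)_\Gamma,\\
\langle f,v\rangle&:=(\sigma/\tau)(u^0,v)_\Omega-(\nabla_\Gamma\mathrm{id},\nabla_\Gamma v)_\Gamma .
\end{aligned}
$$

The operator $C$ is compact (Lemma A.1), and hence so is $C^*$. The operator $A$ is bounded and symmetric, and $\langle Av,v\rangle\ge a\|v\|^2$ for some $a>0$. Thus $A^{-1}$ is bounded.

With $\varphi(v):=P\|Cv\|_{L^1(\Gamma)}$, the weak form of (1.1) is

$$Au+\partial\varphi(u)\ni f+F_0E. \tag{2.1}$$

For controls in $\mathcal E=L^2(\Gamma)$ one has $F_0=-C^*$. We allow any reflexive Banach space $\mathcal E$ and any compact linear $F_0:\mathcal E\to V^*$. This includes the finite-dimensional electrode controls of [1].

Note that (2.1) holds as soon as some $\lambda\in L^2(\Gamma)$ satisfies

$$Au+PC^*\lambda=f+F_0E,\qquad |\lambda|\le1\ \text{ and }\ \lambda\,Cu=|Cu|\quad\text{a.e. on }\Gamma. \tag{2.2}$$

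Indeed, in that case $P(\lambda,Cv-Cu)_\Gamma\le\varphi(v)-\varphi(u)$ for all $v\in V$.

### 2.2 The MPEC

The control problem is

$$\min J(E,u)\ \text{ over }(E,u)\in\mathcal E_{ad}\times V\ \text{ subject to (2.1)}. \tag{2.3}$$

We keep the standing assumptions of [1, Section 3.4]:

- **(H1)** $\mathcal E_{ad}\subset\mathcal E$ is nonempty, closed, convex and bounded.
- **(H2)** $J:\mathcal E\times V\to\mathbb R$ is continuously Fréchet differentiable, and its derivative is bounded on bounded sets.

## 3. Dual optimality conditions via compactness

### 3.1 Smoothing the pinning condition

As in [1, Section 3.2], the integrand $|r|$ of the $L^1$-norm is replaced by $\alpha\widetilde\psi(r/\alpha)+\varepsilon_\alpha$. The constant $\varepsilon_\alpha$ plays no role below. We assume only that

- **(H3)** $\widetilde\psi\in C^2(\mathbb R)$ is convex, $\widetilde\psi''$ is bounded, and $\widetilde\psi(r)/r\to\pm1$ as $r\to\pm\infty$.

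The derivative $\theta:=\widetilde\psi'$ is nondecreasing, so it has limits at $\pm\infty$. By l'Hôpital's rule, these limits are $\pm1$. Therefore

$$|\theta|\le1,\qquad\theta'\ge0,\qquad\lim_{r\to\pm\infty}\theta(r)=\pm1. \tag{3.1}$$

The further condition $\widetilde\psi(r)\ge|r|$ of [1] is not needed. For instance, we admit the smoothing $\theta=\frac2\pi\arctan$ used in [8], no primitive of which dominates $|r|$.

**Definition 3.1** (Stationary Points). Let $\alpha>0$. A triple $(E,u,w)\in\mathcal E_{ad}\times V\times V$ is *stationary for the parameter $\alpha$* if

$$Au+PC^*\theta(Cu/\alpha)=f+F_0E, \tag{3.2a}$$

$$A^*w+PC^*\big(\alpha^{-1}\theta'(Cu/\alpha)\,Cw\big)=-\partial_uJ(E,u), \tag{3.2b}$$

$$\langle\partial_EJ(E,u)-F_0^*w,\,E'-E\rangle\ge0\quad\forall E'\in\mathcal E_{ad}. \tag{3.2c}$$

This is [1, Definition 3.6]. We have restored the factor $P$ in (3.2b), which is missing from [1, (3.7)] but present in [1, (3.8) and (4.3a)].

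### 3.2 Limiting first-order conditions

The following is [1, Theorem 3.8], with the modes of convergence established in its proof.

**Theorem 3.2** (Convergence of Stationary Points). *Assume (H1)–(H3). Let $\alpha_k\downarrow0$, let $(E_k,u_k,w_k)$ be stationary for $\alpha_k$, and set*

$$g_k:=\partial_uJ(E_k,u_k),\qquad h_k:=\alpha_k^{-1}\theta'(Cu_k/\alpha_k),\qquad m_k:=C^*(h_kCw_k).$$

*Then, along a subsequence,*

$$E_k\rightharpoonup E^*\ \text{in }\mathcal E,\qquad u_k\to u^*,\ \ w_k\rightharpoonup w^*\ \text{in }V,\qquad g_k\rightharpoonup g^*,\ \ m_k\rightharpoonup m^*\ \text{in }V^*.$$

*The pair $(E^*,u^*)$ is feasible for (2.3), and*

$$A^*w^*+Pm^*=-g^*, \tag{3.3}$$

$$\liminf_{k\to\infty}\,\langle m_k,w_k\rangle\ge0, \tag{3.4}$$

$$\liminf_{k\to\infty}\,\langle\partial_EJ(E_k,u_k)-F_0^*w_k,\,E-E_k\rangle\ge0\quad\forall E\in\mathcal E_{ad}. \tag{3.5}$$

*Proof.* Put $\lambda_k:=\theta(Cu_k/\alpha_k)$. By (3.2a) and (3.1),

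$$u_k=A^{-1}\big(f+F_0E_k-PC^*\lambda_k\big),\qquad|\lambda_k|\le1. \tag{3.6}$$

Hence $\{u_k\}$ is bounded by (H1), and $\{g_k\}$ is bounded by (H2). Since $\langle m_k,w_k\rangle=\int_\Gamma h_k|Cw_k|^2\,ds\ge0$, we have (3.4). Testing (3.2b) with $w_k$ gives

$$a\|w_k\|^2+P\langle m_k,w_k\rangle\le\|g_k\|_{V^*}\|w_k\|. \tag{3.7}$$

So $\{w_k\}$ is bounded, and by (3.2b) so is $\{m_k\}$.

Choose a subsequence along which $(E_k,\lambda_k,w_k,g_k,m_k)$ converges weakly in $\mathcal E\times L^2(\Gamma)\times V\times V^*\times V^*$ to $(E^*,\lambda^*,w^*,g^*,m^*)$. Closed convex sets are weakly closed, so $E^*\in\mathcal E_{ad}$ and $|\lambda^*|\le1$. Moreover, (3.2b) gives (3.3), and (3.2c) gives (3.5). As $F_0$ and $C^*$ are compact, (3.6) yields

$$u_k\to u^*:=A^{-1}\big(f+F_0E^*-PC^*\lambda^*\big)\quad\text{strongly in }V.$$

Along a further subsequence, $Cu_k\to Cu^*$ a.e. on $\Gamma$. At almost every point where $Cu^*\ne0$, the quotient $Cu_k/\alpha_k$ tends to infinity with the sign of $Cu^*$, so $\lambda_k\to\operatorname{sign}(Cu^*)$ by (3.1). By dominated convergence, $\lambda^*=\operatorname{sign}(Cu^*)$ a.e. on $\{Cu^*\neq0\}$. Thus $(E^*,u^*,\lambda^*)$ satisfies (2.2), which proves feasibility. $\square$

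### 3.3 Refinements of the limiting system

The proof of the theorem is complete. We now derive the three statements that supplement it in [1]. The first is [1, Corollary 3.9], without the assumption that $L$ is compact and with strong convergence of the controls.

**Corollary 3.3.** *In Theorem 3.2, let $\mathcal E$ and $H$ be Hilbert spaces and*

$$J(E,u)=\tfrac12\|Lu-u_b\|_H^2+\tfrac\zeta2\|E\|_{\mathcal E}^2,$$

*where $L:V\to H$ is bounded and linear, $u_b\in H$ and $\zeta>0$. Then $E_k\to E^*$ strongly along the subsequence, and*

$$A^*w^*+Pm^*=L^*(u_b-Lu^*),\qquad\langle m^*,w^*\rangle\ge0,$$

$$\langle\zeta E^*-F_0^*w^*,E-E^*\rangle\ge0\quad\forall E\in\mathcal E_{ad}.$$

*Proof.* Since $u_k\to u^*$, we have $g_k\to g^*=L^*(Lu^*-u_b)$ strongly, and (3.3) is the first relation.

Next, (3.2b) gives $\langle Aw_k,w_k\rangle\le-\langle g_k,w_k\rangle$. Weak lower semicontinuity of the left side yields $\langle Aw^*,w^*\rangle\le-\langle g^*,w^*\rangle$. By (3.3), this is the second relation.

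Finally, (3.2c) says that $E_k=\Pi(F_0^*w_k/\zeta)$, where $\Pi$ is the metric projection onto $\mathcal E_{ad}$. As $F_0^*$ is compact and $\Pi$ is continuous, $E_k\to\Pi(F_0^*w^*/\zeta)$. This limit must be $E^*$, which is the third relation. $\square$

The next result contains [1, Proposition 3.10], where $\widetilde\psi''$ is required to have compact support. We write $|S|$ for the surface measure of $S\subset\Gamma$.

**Proposition 3.4.** *In Theorem 3.2, suppose that $r\widetilde\psi''(r)\to0$ as $|r|\to\infty$, and let $\mathcal A_*:=\{Cu^*\neq0\}$. For every $\varepsilon>0$ there is a measurable set $\mathcal A_*^\varepsilon\subset\mathcal A_*$ with $|\mathcal A_*^\varepsilon|\le\varepsilon$ such that*

$$\langle m^*,v\rangle=0\quad\text{for all }v\in V\text{ with }Cv=0\text{ a.e. on }\{Cu^*=0\}\cup\mathcal A_*^\varepsilon .$$

*Proof.* We work along the subsequence with $Cu_k\to Cu^*$ a.e. The sets

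$$S_N:=\{s\in\mathcal A_*:|Cu_k(s)|\ge1/N\text{ for all }k\ge N\}$$

increase to $\mathcal A_*$ up to a null set. Choose $N$ so that $\mathcal A_*^\varepsilon:=\mathcal A_*\setminus S_N$ has measure at most $\varepsilon$. On $S_N$, for $k\ge N$,

$$0\le h_k\le N\sup_{|r|\ge1/(N\alpha_k)}|r|\,\theta'(r)\longrightarrow0 .$$

For $v$ as in the statement, $Cv$ vanishes outside $S_N$. Since $\{Cw_k\}$ is bounded in $L^2(\Gamma)$, we obtain $\langle m_k,v\rangle=\int_{S_N}h_k\,Cw_k\,Cv\,ds\to0$. $\square$

**Proposition 3.5.** *In Theorem 3.2, suppose that $\widetilde\psi''(0)>0$. Then, along the whole sequence,*

$$\int_{\{Cu_k=0\}}|Cw_k|^2\,ds=O(\alpha_k).$$

*Proof.* The integral is at most $\alpha_k\langle m_k,w_k\rangle/\theta'(0)$, and $\langle m_k,w_k\rangle$ is bounded by (3.7). $\square$

**Remark 3.6.** The relations (3.3)–(3.5) and the conclusions of the last two propositions make up the weak form of limiting $\varepsilon$-almost C-stationarity described in [1, Remark 3.11].

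**Remark 3.7** (The hypothesis $\widetilde\psi''(0)>0$). The last proof is that of [1, Proposition 3.12], which asserts that the integral tends to zero without assuming $\widetilde\psi''(0)>0$. This assumption cannot be omitted.

Let $\Omega$ be the unit disk and $u^0=0$. Then $\langle f,v\rangle=-\int_\Gamma v\cdot\nu\,ds=0$ on $V$. Take the smoothing of [1, Section 4.3], increased by $1/2$ so that it dominates $|r|$. It has $\theta(0)=\theta'(0)=0$. Let $e$ be a constant unit field, $\mathcal E_{ad}=\{0\}$, and $J(E,u)=\frac12(\langle Ae,u\rangle-1)^2$. Then $(0,0,e)$ is stationary for every $\alpha$, and the integral equals $\int_\Gamma(e\cdot\nu)^2\,ds=\pi$. Theorem 3.2 is not affected.

## 4. Conclusions

We proved the convergence theorem of [1] under its original hypotheses, with the condition $\widetilde\psi\ge|\cdot|$ removed. Formula (3.6) replaces the a priori estimate for the states, the verification of epi-convergence, and the stability theorem for variational inequalities. The argument relies on the compactness of $C$, which is built into the EWOD model. It does not extend as it stands to problems such as Bingham flow, where the nonsmooth term involves the full gradient of the state.

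## Appendix

We first record the compactness of the normal trace.

**Lemma A.1.** *The operator $C:V\to L^2(\Gamma)$ is well defined and compact.*

*Proof.* Let $v$ be smooth, and let $\bar v$ equal the mean of $v$ on each of the finitely many components of $\Gamma$. Poincaré's inequality and the normal trace theorem [5, Chapter I, Theorem 2.5] give

$$\|v-\bar v\|_{L^2(\Gamma)}\le c\|\nabla_\Gamma v\|_{L^2(\Gamma)},\qquad\|v\cdot\nu\|_{H^{-1/2}(\Gamma)}\le c\|v\|_{H(\operatorname{div};\Omega)}.$$

Hence $\|\bar v\cdot\nu\|_{H^{-1/2}(\Gamma)}\le c\|v\|$. The left side is a norm on the finite-dimensional space of locally constant fields, because a vector $e\ne0$ is normal to a component at any point where $e\cdot x$ is maximal on it. It follows that $\|v\|_{H^1(\Gamma)}\le c\|v\|$. So the trace extends to a bounded map $\mathbb V\to H^1(\Gamma;\mathbb R^n)$, and $H^1(\Gamma)$ embeds compactly in $L^2(\Gamma)$ by Rellich's theorem. $\square$

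Before fixing the integral form used in Section 3.1, the authors of [1] introduce abstract smoothings $\Psi_\alpha:L^2(\Gamma)\to\mathbb R$ of $\Psi:=\|\cdot\|_{L^1(\Gamma)}$. Their proof of the theorem uses the integral form, but our argument covers the abstract class as well. We need four of their five conditions:

1. $\Psi_\alpha$ is convex and $C^1$ on $L^2(\Gamma)$, and $\Psi_\alpha'$ is $C^1$ from $L^q(\Gamma)$ to its dual for some $q>2$. (For the adjoint equation to make sense, it is understood that $C$ maps $V$ into $L^q(\Gamma)$.)
2. $\Psi_\alpha(z)\ge-\vartheta(1+\|z\|_{L^2(\Gamma)})$, with $\vartheta$ independent of $\alpha$ and $z$.
3. $\Psi_\alpha(z)\to\Psi(z)$ as $\alpha\downarrow0$, for every $z$.
4. $\liminf_k\Psi_{\alpha_k}(z_k)\ge\Psi(z)$ whenever $\alpha_k\downarrow0$ and $z_k\to z$ in $L^2(\Gamma)$.

**Proposition A.2.** *Assume (H1), (H2) and conditions 1–4. Then Theorem 3.2 holds with $\theta(Cu/\alpha)$ replaced by $\Psi_\alpha'(Cu)$ and $\alpha^{-1}\theta'(Cu/\alpha)$ replaced by $\Psi_\alpha''(Cu)$, both in (3.2) and in the definition of $m_k$.*

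*Proof.* Put $\lambda_k:=\Psi_{\alpha_k}'(Cu_k)$. Convexity gives $\langle m_k,w_k\rangle\ge0$ and

$$(\lambda_k,z-Cu_k)_\Gamma\le\Psi_{\alpha_k}(z)-\Psi_{\alpha_k}(Cu_k)\quad\forall z\in L^2(\Gamma). \tag{A.1}$$

Taking $z=0$ and using conditions 2 and 3, we find $(\lambda_k,Cu_k)_\Gamma\ge-c(1+\|u_k\|)$. The identity

$$\langle Au_k,u_k\rangle+P(\lambda_k,Cu_k)_\Gamma=\langle f+F_0E_k,u_k\rangle$$

then bounds first $\|u_k\|$ and then $|(\lambda_k,Cu_k)_\Gamma|$. By (A.1) and conditions 2 and 3, $\sup_k(\lambda_k,z)_\Gamma<\infty$ for every $z$. So $\{\lambda_k\}$ is bounded in $L^2(\Gamma)$ by the uniform boundedness principle.

With this bound in place of $|\lambda_k|\le1$, the first two paragraphs of the proof of Theorem 3.2 give the asserted convergences, $E^*\in\mathcal E_{ad}$, (3.3)–(3.5), and $Au^*+PC^*\lambda^*=f+F_0E^*$. Passing to the limit in (A.1) with $z=Cv$, by conditions 3 and 4, gives $PC^*\lambda^*\in\partial\varphi(u^*)$. Hence (2.1) holds. $\square$
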